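# Measuring the Power of Prediction: A Square-Root Prophet Inequality for Service Placement under a Migration Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge operator reduces latency by migrating a service, but it has a limited migration budget and a short prediction window. We ask what fraction of a clairvoyant operator's latency reduction it can guarantee with the same budget. Reductions are measured from the best fixed placement. We assume metric migration costs of diameter $D$, a budget $\rho\le D$ per slot, exact predictions over $T$ slots, and bounded stationary ergodic latencies with arbitrary correlations. A randomized policy guarantees the fraction

$$\frac{\rho T}{\rho(T-1)+\min\{D,\sqrt{K\rho T}\}},$$

where $K$ depends only on the network. On every fixed network, the best possible fraction is $(1+o(1))\sqrt{\rho T/K}$ as $\rho T\to0$, so the leading constant is exact. We also determine the worst case over all networks for every $\rho$ and $T$. The constant $K$ equals $D$ on a line and is $O(D)$ in the plane, whatever the number of nodes. Finally, a virtual-queue policy approaches the same guarantee on arbitrary bounded latency sequences, against schedules of bounded backlog.

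## I. INTRODUCTION

In mobile edge computing (MEC), a user's service runs on one of several nearby nodes. The best node changes as the user moves and loads fluctuate. Migration consumes bandwidth and energy, so operators limit its long-term average cost [2]. Ma, Zhou and Chen [1] combined such a budget with a prediction window. Their predictive service placement (**PSP**) algorithm plans $T$ slots at a time, and their experiments compare it with several benchmarks, including never migrating.

This model suggests a natural way to measure prediction. A clairvoyant operator converts the budget into some latency reduction over never migrating. *How much of that reduction can an operator with the same budget and a $T$-slot window guarantee?*

As an example, place the nodes along a road, with migration cost proportional to distance. Let the budget pay for one end-to-end migration per 100 slots, and let the operator see only the current slot. The usual analysis of frames allows one wasted migration per frame, and it certifies 1% of the clairvoyant's reduction. We show that the correct answer is exactly 10%.

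Our contributions are as follows, for metric migration costs and exact predictions.

- We give a regularized predictive service placement (**RPSP**) algorithm. On bounded stationary ergodic inputs, it shows that an extra budget of $\sqrt{K\rho/T}$ suffices to match the clairvoyant's latency. At equal budgets, it yields the fraction in the abstract (Theorem 1).
- We prove that this fraction is sharp on every network as $\rho T\to0$. It is also exact on a line when $T=1$ and $D/\rho$ is a perfect square, and in the worst case over networks for all $\rho\le D$ and $T$ (Theorem 2).
- We remove the statistical assumptions, up to an arbitrarily small loss, for comparison schedules of bounded backlog (Theorem 3).
- We estimate $K$ by covering numbers, within a factor $O((\log\log N)^2)$ on every $N$-node network (Theorem 4).

Section II reviews related work and Section III formulates the problem. Section IV examines frame-by-frame optimization as a benchmark. Section V presents RPSP, and Section VI proves the matching limits. Section VII treats arbitrary sequences, Section VIII evaluates $K$, and Section IX concludes.

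## II. RELATED WORK

The relevant results fall into three groups: i) optimization with a prediction window, ii) metrical task systems and dynamic regret, and iii) prophet inequalities.

Wang et al. [3] solve a shortest-path problem in each frame. With exact predictions, this loses at most one maximal migration cost per frame. Averaging or randomizing the frame boundaries gives competitive ratios $1+O(1/T)$ under growth conditions on the costs [4], [5]. The term $D$ in our guarantee comes from these arguments, and we borrow the random boundaries.

When migration has a fixed price, placement is a metrical task system. Its worst-case randomized competitive ratio is $\Theta(\log^2N)$ [6], [7]. That ratio concerns the sum of latency and migration cost, and it gives no positive reduction at equal budgets. Square-root dependence on the comparator's movement is familiar from dynamic regret for convex costs [8], [9] and from interval regret for bounded task systems [10]. Our algorithm regularizes a work function, an idea of Abernethy et al. [11]. The regularizer in Section VIII uses shifted entropies at several scales, as in [6], and overlapping nets, as in [12].

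Classical prophet inequalities compare a stopping rule with a clairvoyant, and they degenerate under arbitrary correlations as the horizon grows [13]. Kesselheim et al. [14] design online algorithms that follow the conditional law of the offline optimum. Our hard inputs make that law move as much as possible, in the spirit of Mertens and Zamir [15]. Their latencies resemble arbitrage-free prices under transaction costs [16]. The duality between martingales and uniformly convex functions goes back to Pisier [17], and it was used for static regret in [18].

Our results go beyond the closest bounds [3], [9], [10] in two respects. First, they give a ratio at equal budgets that does not depend on the magnitude or shape of the latencies. Second, they identify the exact small-budget constant for each metric and every window length. We know of no earlier result of either kind.

## III. PROBLEM FORMULATION

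### A. Service Placement Model

There is a set $\mathcal N$ of $N\ge2$ nodes. The migration cost $P(i,j)$ is a fixed metric of diameter $D$. Hosting the service at node $i$ in slot $t$ gives latency $H_i(t)\ge0$. A schedule $x$ incurs

$$L(t)=H_{x(t)}(t),\qquad M(t)=P(x(t-1),x(t)).$$

Write $\bar L=\limsup_n\frac1n\sum_{t<n}\mathbb EL(t)$, and define $\bar M$ likewise. The budget constraint is $\bar M\le\rho$, where $0<\rho\le D$. Stars mark the quantities of a comparison schedule $x^*$.

### B. Prediction Model

An *input* is a bounded, stationary and ergodic process $H$. A *window-$T$ policy* chooses $x(t)$ from the latencies up to slot $t+T-1$ and independent randomness. It may know the law of the input. As in [1], $T=1$ means that no future slot is visible. A *clairvoyant schedule* is any schedule jointly distributed with $H$.

Let $L_T(\rho)$ and $L_\infty(\rho)$ be the infima of $\bar L$, subject to $\bar M\le\rho$, over these two classes. As functions of the budget on $[0,\infty)$, both are nonincreasing. They are convex because schedules can be mixed at random.

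### C. Problem Formulation

The best fixed placement has latency $L_{\rm NM}=\min_i\mathbb EH_i(0)$. We study

$$\Gamma_T(\rho)=\inf_H\ \frac{L_{\rm NM}-L_T(\rho)}{L_{\rm NM}-L_\infty(\rho)},\tag{1}$$

where the infimum is over inputs with a positive denominator.

### D. The Network Constant

Let $\Delta$ be the set of probability vectors on $\mathcal N$. For a vector $h$ whose coordinates sum to zero, put

$$\|h\|=\max\{\langle f,h\rangle:\ f\text{ is 1-Lipschitz for }P\}.$$

By Kantorovich duality, $\|p-q\|$ is the least expected migration cost over all couplings of $p$ and $q$.

Call a Lipschitz function $\Phi:\Delta\to\mathbb R$ a *regularizer* if

$$\tfrac12\Phi(p+h)+\tfrac12\Phi(p-h)-\Phi(p)\ge\|h\|^2\quad\text{whenever }p\pm h\in\Delta.\tag{2}$$

Equivalently, $s\mapsto\Phi(p+sh)-s^2\|h\|^2$ is convex on every segment in $\Delta$.

Define **$K$ as the least Lipschitz constant of a regularizer**, with respect to $\|\cdot\|$. A large multiple of $\sum_ip_i^2$ is a regularizer, and the minimum is attained by the Arzelà–Ascoli theorem. Fix an optimal $\Phi$ with $\min\Phi=0$, so that $0\le\Phi\le KD$.

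**Lemma 1.** *Every network has $K\ge D$. Equality holds if the nodes lie on a line and $P$ is their distance.*

*Proof.* Parametrize by $s\in[0,1]$ the segment between two point masses at distance $D$. The slope of $\Phi$ increases by at least $2D^2$ along it and stays in $[-KD,KD]$. Hence $K\ge D$.

For nodes in $[0,D]$, we have $\|h\|=\int_0^D|F_h|$, where $F_h$ is the cumulative mass function. Take

$$\Phi(p)=D\int_0^D\big(F_p-\tfrac12\big)^2 .$$

The left side of (2) is $D\int F_h^2\ge\|h\|^2$. This function is $D$-Lipschitz because $z\mapsto(z-\frac12)^2$ is 1-Lipschitz on $[0,1]$. ∎

## IV. BENCHMARK: FRAME-BY-FRAME OPTIMIZATION

In each frame $k$ of $T$ slots, the algorithms of [1] minimize latency plus $\lambda_k$ times migration cost. The price $\lambda_k\ge0$ comes from a virtual queue or its history, and $\lambda_0=0$. For small budgets, no such price sequence guarantees a positive fraction in (1).

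**Proposition 1.** *Let $\rho T<D$ and $\eta>0$. There is a three-node input with $L_{\rm NM}\le\eta$ on which every such algorithm that meets the budget has $\bar L\ge\frac12(1/T-\rho/D)$.*

*Proof.* Take nodes $0,1,2$ at pairwise distance $D$. Node 0 always has latency $\eta$. Every $T$ slots there is a spike of latency 1, alternately at nodes 1 and 2, which otherwise have latency 0. A uniform time shift makes this an input.

In each frame, one of nodes 1 and 2 has no spike. The first plan therefore avoids node 0. A later plan that visits node 0 costs at least $\lambda_kD+\eta$, whereas going to the spike-free node costs at most $\lambda_kD$. Thus node 0 is never used.

For any two consecutive spikes, the service either suffers one of them or migrates between them. Hence $2\bar L+\bar M/D\ge1/T$. ∎

For $T=1$, the spikes may instead be placed by independent fair coins. Node 0 is again never used. The previous node is hit with probability $1/2$, so $\bar L\ge\frac12-\rho/D$. Consequently, the near-optimality bound stated for i.i.d. latencies in [1, Theorem 1] needs further assumptions. We do not use it.

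## V. REGULARIZED PREDICTIVE SERVICE PLACEMENT

### A. Frame-based Mechanism

RPSP retains the shortest-path recursion of PSP. It carries the cumulative costs from one frame to the next, and it selects the endpoint of each frame at random using $\Phi$. Define

$$R=\frac{\rho(T-1)+\min\{D,\sqrt{K\rho T}\}}{T}.\tag{3}$$

Lemma 1 gives $R\ge\rho$. Set

$$(\kappa,g)=\begin{cases}\Big(\dfrac1{2\sqrt{K\rho T}},\ \dfrac{\sqrt{K\rho T}}2\Big)&\text{if }\sqrt{K\rho T}\le D,\\[2mm](0,\ D)&\text{otherwise,}\end{cases}$$

and let $A=1-1/T+\kappa K$ and $C=(1+\kappa K)D$. In both cases,

$$A\rho+g/T=R,\qquad z\le\kappa z^2+g\quad\text{for }0\le z\le D.\tag{4}$$

**Algorithm 1: RPSP on an epoch of slots $0,\dots,n-1$, at price $\lambda\ge0$.**

1. Draw $U$ uniformly from $\{0,\dots,T-1\}$. Start a frame at slot 0 and at every slot $t\equiv U\pmod T$.
2. Put $c_t=\lambda\kappa K$ at frame starts and $c_t=\lambda(1+\kappa K)$ elsewhere. Set $u_{-1}=0$.
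3. At the start of each frame $[a,e]$, compute
$$u_t(i)=H_i(t)+\min_j\{u_{t-1}(j)+c_tP(j,i)\},\qquad a\le t\le e.$$
4. Choose $q_e\in\Delta$ minimizing $\langle u_e,q\rangle+\lambda\kappa\Phi(q)$.
5. Define a random path on $[a,e]$ by drawing its endpoint from $q_e$ and tracing back the minimizers in step 3. Let $p_a$ be the law of its first node.
6. Sample and execute this path. If $a>0$, couple its first node optimally with the current placement, whose law is $q_{a-1}$. If $a=0$, sample it independently.

The laws in steps 5 and 6 are conditional on the latencies and $U$. Frames have at most $T$ slots, so RPSP is a window-$T$ policy.

### B. Performance Analysis of RPSP

We always charge the full amount $D$ for the first migration of an epoch. The charged cost then does not depend on the previous placement.

**Lemma 2.** *For every fixed latency sequence and schedule $x^*$,*

$$\mathbb E\sum_{t=0}^{n-1}[L(t)+\lambda M(t)]\le\sum_{t=0}^{n-1}L^*(t)+\lambda\Big[nR+A\Big(\sum_{t=1}^{n-1}M^*(t)-n\rho\Big)+C\Big].\tag{5}$$

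*Proof.* Condition on $U$. Let $G_e$ be the minimum in step 4, and put $G_{-1}=0$. For a frame $[a,e]$, let $\ell$ be its expected latency and $\mu$ its expected migration cost in slots $a+1,\dots,e$. Define

$$\tilde u(i)=\min_j\{u_{a-1}(j)+\lambda\kappa KP(j,i)\},\qquad F(p)=\langle\tilde u,p\rangle+\lambda\kappa\Phi(p).$$

Tracing back the recursion gives

$$\langle u_e,q_e\rangle=\langle\tilde u,p_a\rangle+\ell+\lambda(1+\kappa K)\mu.$$

The path couples $p_a$ with $q_e$, so $\Phi(q_e)\ge\Phi(p_a)-K\mu$. Therefore

$$G_e\ge F(p_a)+\ell+\lambda\mu.\tag{6}$$

For $a=0$ we have $F(p_a)\ge0=G_{-1}$. For $a>0$, we claim that $q_{a-1}$ minimizes $F$, with value $G_{a-1}$.

Given $p\in\Delta$, send the mass at each $i$ to a minimizer $j$ in the definition of $\tilde u(i)$. Call the resulting vector $p'$. Then

$$F(p)\ge\langle u_{a-1},p'\rangle+\lambda\kappa\big(K\|p-p'\|+\Phi(p)\big)\ge\langle u_{a-1},p'\rangle+\lambda\kappa\Phi(p')\ge G_{a-1}.$$

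Also $\tilde u\le u_{a-1}$, so $F(q_{a-1})\le G_{a-1}$. This proves the claim.

Let $z=\|p_a-q_{a-1}\|$, which is the expected migration cost in slot $a$. For $0<s<1$, the claim and (2) give

$$G_{a-1}\le F\big((1-s)q_{a-1}+sp_a\big)\le(1-s)G_{a-1}+sF(p_a)-\lambda\kappa s(1-s)z^2.$$

Rearranging and letting $s\to0$ yields $F(p_a)\ge G_{a-1}+\lambda\kappa z^2$. With (4) and (6), we obtain

$$\ell+\lambda(\mu+z)\le G_e-G_{a-1}+\lambda g.$$

Sum over frames, with $\lambda D$ in place of $\lambda g$ for the first frame. The differences telescope to $G_{n-1}$. Testing step 4 at the point mass on $x^*(n-1)$ gives

$$G_{n-1}\le\sum_{t=0}^{n-1}L^*(t)+\sum_{t=1}^{n-1}c_tM^*(t)+\lambda\kappa KD.$$

Finally, average over $U$. For $t\ge1$ we have $\mathbb Ec_t=\lambda A$, and the expected number of frames after the first is $(n-1)/T$. Equation (4) now gives (5). ∎

**Theorem 1.** *For every network, input, window $T$ and budget $0<\rho\le D$, we have $L_T(R)\le L_\infty(\rho)$. Consequently,*

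$$\Gamma_T(\rho)\ge\frac\rho R=\frac{\rho T}{\rho(T-1)+\min\{D,\sqrt{K\rho T}\}}.\tag{7}$$

*Proof.* Let $-\lambda\le0$ be a subgradient of $L_T$ at $R$. Run RPSP at price $\lambda$ on successive epochs of length $n$. By stationarity, every epoch has the same expected latency $l$ and charged migration cost $m$ per slot.

Average (5) over epochs, against any clairvoyant schedule with $\bar M^*\le\rho$. Together with the subgradient inequality, this gives

$$L_T(R)+\lambda R\le L_T(m)+\lambda m\le l+\lambda m\le\bar L^*+\lambda(R+C/n).$$

Let $n\to\infty$ and take the infimum over schedules. This proves the first assertion.

Since $L_T(0)\le L_{\rm NM}$, convexity gives

$$L_T(\rho)\le\frac\rho R\,L_\infty(\rho)+\Big(1-\frac\rho R\Big)L_{\rm NM},$$

which is (7). ∎

The proof works for any regularizer, with its Lipschitz constant in place of $K$. We do not claim that an optimal regularizer can be computed efficiently on every network.

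## VI. THE LIMITS OF PREDICTION

We now show that (7) is sharp. The hard inputs let the clairvoyant move slowly while the operator's belief about its position moves quickly.

### A. Problem Transformation via Belief Chains

A *belief chain* is a stationary finite Markov chain $(Z_k)$ with vectors $p_k=p(Z_k)\in\Delta$. Its *speed* and *drift* are

$$v=\mathbb E\|p_{k+1}-p_k\|,\qquad b=\mathbb E\big\|\mathbb E[p_{k+1}\mid Z_k]-p_k\big\|.$$

**Lemma 3.** *Take a belief chain with $v>0$, and let $\beta\in[0,1]$ satisfy $(1-\beta)b/T+\beta D\le\rho$. Then*

$$\Gamma_T(\rho)\le\frac{\rho}{(1-\beta)v/T+\beta D}.\tag{8}$$

*Proof.* Each latency will be $D$ minus a *bonus* in $[-D,D]$. We use two kinds of phases.

*Slow phase.* Choose a 1-Lipschitz function $f_k:\mathcal N\to[0,D]$, determined by $(Z_{k-1},Z_k)$, with

$$\langle f_k,p_k-p_{k-1}\rangle=\|p_k-p_{k-1}\|.$$

The phase consists of frames $k=1,\dots,m$ of $T$ slots each. The bonus vector in the first slot of frame $k$ is $f_k-\mathbb E[f_{k+1}\mid Z_k]$. All other bonuses are zero.

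Let $y_k$ be the placement of a window-$T$ policy in that first slot. Its window does not reach frame $k+1$. Thus $y_k$ is conditionally independent of $Z_{k+1}$ given $Z_k$, even if the policy knows the frame boundaries and $Z_0,\dots,Z_k$. Its expected total bonus is

$$\sum_{k=1}^m\mathbb E[f_k(y_k)-f_{k+1}(y_k)]\le D+\sum_{k=2}^m\mathbb E[f_k(y_k)-f_k(y_{k-1})].$$

This is at most $D$ plus its expected migration cost in the phase. A fixed node has expected bonus zero.

We construct clairvoyant placements $y_k^*$ jointly with the chain, so that $y_k^*$ has conditional law $p_k$ given $Z_0,\dots,Z_k$. Start with $y_0^*\sim p_0$, and put $\bar p_k=\mathbb E[p_{k+1}\mid Z_k]$. Draw $y_{k+1}^*$ from $y_k^*$ by an optimal coupling of $p_k$ and $\bar p_k$. If $y_{k+1}^*=i$, draw $Z_{k+1}=z$ with probability

$$\Pr(z\mid Z_k)\,\frac{p(z)_i}{(\bar p_k)_i}.$$

Given $Z_0,\dots,Z_k$, the pair $(z,i)$ then has probability $\Pr(z\mid Z_k)\,p(z)_i$. So the chain has its prescribed law, and the conditional law of $y_{k+1}^*$ is $p_{k+1}$.

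The clairvoyant stays at $y_k^*$ throughout frame $k$. Its expected migration cost per frame is $b$. By stationarity, its expected bonus per frame is

$$\mathbb E\langle f_k,p_k\rangle-\mathbb E\langle f_{k+1},p_k\rangle=\mathbb E\langle f_{k+1},p_{k+1}-p_k\rangle=v.$$

*Fast phase.* Take nodes $i_-,i_+$ at distance $D$, and put $\varphi_t(i)=(-1)^t(P(i_-,i)-D/2)$. The bonus in slot $t$ is $\varphi_t-\varphi_{t+1}$. The same telescoping bounds the total bonus of any schedule by $D$ plus its migration cost. A fixed node has total bonus at most $D$ in absolute value. Alternating between $i_+$ and $i_-$ earns $D$ and costs $D$ per slot.

*Combination.* Form a block of $n$ slots from one slow and one fast phase, with the fast fraction tending to $\beta$ as $n\to\infty$. Concatenate independent blocks and apply a uniform time shift. The result is a stationary ergodic input with

$$L_{\rm NM}=D+o(1),\qquad L_T(\rho)\ge D-\rho-o(1).$$

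The clairvoyant spends at most $\rho+o(1)$ and earns $(1-\beta)v/T+\beta D-o(1)$ per slot. Replacing it by a fixed placement with probability $o(1)$ restores the budget. Letting $n\to\infty$ proves (8). ∎

### B. Sharpness of the Guarantee

**Theorem 2.**

*(a) On every fixed network, uniformly in $T$,*

$$\Gamma_T(\rho)=(1+o(1))\sqrt{\rho T/K}\qquad\text{as }\rho T\to0.$$

*(b) On every network, if $\rho T\le D$, then*

$$\tfrac12\sqrt{\rho T/K}\le\Gamma_T(\rho)\le2\sqrt{\rho T/D}.$$

*On a line, $\Gamma_1(D/k^2)=1/k$ for every positive integer $k$.*

*(c) For every $T$ and $0<\rho\le D$, the infimum of $\Gamma_T(\rho)$ over networks of diameter $D$ is*

$$\frac{\rho T}{\rho(T-1)+D}.$$

*Proof.* All lower bounds follow from Theorem 1 and Lemma 1. We prove the upper bounds by constructing belief chains.

(a) Fix $0<K'<K$. The $K'$-Lipschitz functions on $\Delta$ that vanish at a fixed point form a compact convex set $\mathcal F$. No member satisfies (2) everywhere, and each instance of (2) is a closed condition. Hence there are finitely many pairs $(p_j,h_j)$, with $h_j\ne0$, such that every member violates (2) at one of them.

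By the minimax theorem, there is a probability vector $\alpha$ with

$$\max_{\Psi\in\mathcal F}\sum_j\alpha_j\Big[\frac{\Psi(p_j+h_j)+\Psi(p_j-h_j)}2-\Psi(p_j)\Big]<a:=\sum_j\alpha_j\|h_j\|^2.$$

Let $J\sim\alpha$, and let $\xi$ be an independent fair sign. Apply Kantorovich duality on the metric space $(\Delta,\|\cdot\|)$. It shows that the left side equals $K'w$, where

$$w=\min\ \mathbb E\|p_J+\xi h_J-p_{J'}\|,$$

and the minimum is over couplings of $(J,\xi)$ with $J'\sim\alpha$. Thus $K'w<a$. Fix an optimal coupling.

Put $s=\sqrt{K'\rho T}$ and $m_j=\lceil\|h_j\|/s\rceil$. Our chain has states $(j,l)$ with $|l|\le m_j$, and the belief in state $(j,l)$ is $p_j+lh_j/m_j$. It runs in cycles:

- Starting at $(j,0)$, the coordinate $l$ performs a simple symmetric walk until it reaches $\pm m_j$.
- The chain then jumps to $(j',0)$, where $j'$ is drawn from the coupling given $j$ and the exit sign.

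The exit sign is fair, so $\alpha$ is stationary for the cycle labels. The walk takes $m_j^2$ steps in expectation. The mean cycle length is therefore $\tau=\sum_j\alpha_j(m_j^2+1)$. Expected visits per cycle, divided by $\tau$, give a stationary law for the chain.

Only the final jump of a cycle has drift. Since $\tau\ge a/s^2$,

$$b\le\frac w\tau\le\frac{ws^2}a\le\rho T.$$

As $s\to0$, we have $\tau=(1+o(1))a/s^2$, and hence

$$v\ge\frac1\tau\sum_j\alpha_jm_j\|h_j\|\ge\frac a{s\tau}=(1-o(1))s.$$

Lemma 3 with $\beta=0$ gives $\Gamma_T(\rho)\le(1+o(1))\sqrt{\rho T/K'}$. The error depends on $\rho$ and $T$ only through their product. Let $K'\uparrow K$.

(b) Use the simple walk on $\{0,\dots,k\}$ that always steps inward from an endpoint. In state $z$, put mass $z/k$ on $i_+$ and the rest on $i_-$. Every step has length $D/k$. Only the endpoints have drift, and their total stationary probability is $1/k$. Thus $v=D/k$ and $b=D/k^2$.

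Lemma 3 gives $\Gamma_T(\rho)\le k\rho T/D$ whenever $\rho T\ge D/k^2$. This proves the assertion for a line. For the general bound, take $k=\lceil\sqrt{D/(\rho T)}\rceil\le2\sqrt{D/(\rho T)}$.

(c) Let the nodes be the words of length $m$ over $k$ letters, at pairwise distance $D$. The states of the chain are prefixes. Each step appends a uniform letter, except that a complete word returns to the empty prefix. The belief is uniform on the words that extend the current prefix.

Every step has length at least $D(1-1/k)$, and only the return step has drift. Hence $v\ge D(1-1/k)$ and $b\le D/(m+1)$. For large $m$, apply Lemma 3 with $\beta=(\rho-b/T)/D$. As $k,m\to\infty$, the denominator in (8) tends to $\rho+(D-\rho)/T$. ∎

If some budget $R'\ge\rho$ matches the clairvoyant on every input, convexity gives $\Gamma_T(\rho)\ge\rho/R'$. So the matching budget $R$ of Theorem 1 is sharp wherever (7) is.

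## VII. EXTENSION WITHOUT STATISTICAL INFORMATION

Theorem 1 uses the input law to choose a price and a fixed node. The virtual-queue method used in [1], [2] can replace both choices. Say that a schedule has *backlog at most $\sigma$* if it spends at most $\rho|I|+\sigma$ in every interval $I$ of slots.

**Theorem 3.** *Fix $0<\gamma<\rho/R$, $\sigma\ge0$ and $\delta>0$. There is a window-$T$ policy with the following property. For every fixed bounded latency sequence, node $i$ and schedule $x^*$ of backlog at most $\sigma$, almost surely*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}M(\tau)\le\rho,$$

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\big[L(\tau)-\gamma L^*(\tau)-(1-\gamma)H_i(\tau)\big]\le\delta.$$

*Proof.* Fix an epoch length $n$ and a parameter $V>0$, and put $R_n=R+(A\sigma+C)/n$. Simulate RPSP in epoch $k$ at price $Q_k/V$, where

$$Q_0=0,\qquad Q_{k+1}=\max\{Q_k+m_k-R_n,\,0\}.$$

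Here $m_k$ is the expected charged migration cost per slot in epoch $k$. It is determined by the latencies known at the end of that epoch. In particular, the queue is deterministic.

Let $l_k$ be the expected latency per slot of the simulation, and $l_k^*$ the latency per slot of $x^*$. Lemma 2 gives

$$V(l_k-l_k^*)+Q_k(m_k-R_n)\le0.$$

With $B=\frac12\max\{D,R_n\}^2$, the queue update gives

$$\tfrac12Q_{k+1}^2\le\tfrac12Q_k^2+Q_k(m_k-R_n)+B.$$

Summing over $J$ epochs, we obtain

$$\tfrac12Q_J^2+V\sum_{k<J}(l_k-l_k^*)\le JB.$$

So the average excess latency over $x^*$ is at most $B/V$. Latencies are bounded, so $Q_J=O(\sqrt J)$. Since $\sum_{k<J}m_k\le JR_n+Q_J$, the long-term migration cost is at most $R_n$.

Next choose $\rho'>0$ so small that the corresponding value $R'$ of (3) satisfies $\gamma R+(1-\gamma)R'<\rho$. Run a second simulation, with its own queue and the parameters for $\rho'$. The same bounds hold for it, with $R_n'$ and $B'$, against every fixed node.

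Choose $n$ so that $\gamma R_n+(1-\gamma)R_n'\le\rho$, and take $V\ge\max\{B,B'\}/\delta$. In each epoch, independently follow the first simulation with probability $\gamma$ and the second otherwise. Changing simulations needs no extra charge, because the first migration of each epoch is already charged $D$.

Both assertions now hold in expectation. The realized latencies and charged costs of different epochs are independent and bounded. The strong law of large numbers therefore gives both assertions almost surely. ∎

## VIII. EVALUATION OF THE NETWORK CONSTANT

Let $r_j=2^{-j}D$, and let $N_j$ be the least number of closed balls of radius $r_j$, centered at nodes, that cover $\mathcal N$. Put $\theta_j=r_j\log_2(2N_j)$.

**Theorem 4.** *On every network,*

$$\frac1{35}\max_{j\ge1}\theta_j\le K\le1500\Big(\sum_{j\ge1}\sqrt{\theta_j}\Big)^2.$$

*Proof of the lower bound.* Suppose that $2^m$ nodes have pairwise distances in $(r,4r]$. Start from their uniform distribution and split its support in half. The uniform distributions on the halves have the form $p\pm h$ with $\|h\|\ge r/2$. By (2), one of them increases $\Phi$ by at least $r^2/4$. Repeating this $m$ times gives $mr^2/4\le4rK$, so $m\le16K/r$.

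Inside a ball of radius $r_{j-1}$, take a maximal set with pairwise distances greater than $r_j$. It covers the ball at radius $r_j$. The binary logarithm of its size is at most $16K/r_j+1\le17K/r_j$. Since $N_0=1$, summing over scales gives $\log_2N_j\le34K/r_j$. Hence $\theta_j\le35K$.

*Proof of the upper bound.* Choose $J$ with $r_J$ smaller than every distance between distinct nodes. Let $\mathcal C_j$ be the centers of a smallest cover at radius $r_j$, so that $\mathcal C_J=\mathcal N$. Put

$$\Omega_j=\mathcal C_1\times\dots\times\mathcal C_j,\qquad n_j=|\Omega_j|,\qquad e_j=\ln(n_j+1).$$

For a distribution $\nu$ on $\Omega_J$, let $\nu_j$ be its marginal on $\Omega_j$, and define

$$\psi_j(\nu)=\sum_{z\in\Omega_j}\Big(\nu_j(z)+\frac1{n_j}\Big)\ln\Big(\nu_j(z)+\frac1{n_j}\Big).$$

We use two properties of $\psi_j$.

1. Its partial derivatives lie in an interval of length $e_j$. Moving mass $\mu$ therefore changes it by at most $\mu e_j$.
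2. By Cauchy–Schwarz, its second derivative in a direction $\eta$ is at least $\|\eta_j\|_1^2/2$. Its midpoint gap between $\nu^+$ and $\nu^-$ is therefore at least $t_j^2/4$, where $t_j$ is the total variation distance between $\nu_j^+$ and $\nu_j^-$.

Set

$$S=\sum_{j=1}^J\sqrt{r_je_j},\qquad a_j=64S\,r_j^{3/2}e_j^{-1/2},\qquad d_j=\frac1{r_j}\sum_{i=j}^Ja_ie_i.$$

Define $\Psi(p)$ as the minimum of

$$\sum_{j=1}^Ja_j\psi_j(\nu)+\sum_{j<J}d_j\,\mathbb E_{\omega\sim\nu}P(\omega_j,\omega_J)\tag{9}$$

over distributions $\nu$ whose last coordinate has law $p$. We show that $\Psi$ is a regularizer with Lipschitz constant at most $128S^2$.

*Lipschitz bound.* Move the last coordinate by an optimal coupling of $p$ and $p'$. This moves mass at most $\|p-p'\|/r_J$, and $\psi_J$ is the only entropy term affected. Hence the Lipschitz constant is at most

$$\sum_{j=1}^Jd_j\le2\sum_{i=1}^J\frac{a_ie_i}{r_i}=128S^2.$$

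*Support of a minimizer.* Every sequence in the support of a minimizer satisfies $P(\omega_j,\omega_J)\le2r_j$ for all $j$. Otherwise, replace $\omega_j$ by a center within $r_j$ of $\omega_J$. Per unit mass, the second sum in (9) falls by more than $d_jr_j$. The first rises by at most $\sum_{i\ge j}a_ie_i=d_jr_j$, which contradicts minimality.

It follows that two such sequences that first differ at coordinate $j$ have last coordinates within $8r_j$ of each other. For $j=1$, this holds because $D=2r_1$.

*Inequality (2).* Let $\nu^\pm$ be minimizers for $p\pm h$. Couple them greedily: first match identical sequences, then match remaining mass with equal first $J-1$ coordinates, and so on. Under this coupling, the prefixes of length $j$ differ with probability $t_j$. Thus $2\|h\|\le\sum_j8r_jt_j$.

Since $\sum_j64r_j^2/a_j=1$, Cauchy–Schwarz gives $\|h\|^2\le\sum_ja_jt_j^2/4$. Testing (9) at $(\nu^++\nu^-)/2$ and using property 2 proves (2) for $\Psi$.

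Finally, $e_j\le\sum_{i\le j}\theta_i/r_i$, so

$$S\le\sum_j\sum_{i\le j}2^{-(j-i)/2}\sqrt{\theta_i}\le\frac1{1-2^{-1/2}}\sum_i\sqrt{\theta_i}.$$

The theorem follows because $128/(1-2^{-1/2})^2<1500$. ∎

We always have $\theta_1\ge D/2$ and $\theta_j\le2^{-j}D\log_2(2N)$. The terms with $j>\log_2\log_2(2N)$ therefore contribute $O(\sqrt D)$ to $\sum_j\sqrt{\theta_j}$. So the two bounds differ by a factor $O((\log\log N)^2)$ for large $N$. The same estimate gives $K=O(D\log N)$.

In a $d$-dimensional normed space, a volume argument gives $N_j\le(1+2^{j+1})^d$, and hence $K=O(dD)$. When all migration costs are equal, $N_1=N$. Table I collects the consequences, and its last column follows from Theorem 2(a).

**TABLE I. Best guaranteed fraction for small budgets**

| Migration costs | $K$ | $\Gamma_T(\rho)$ as $\rho T\to0$ |
|---|---|---|
| Distances on a line | $D$ | $(1+o(1))\sqrt{\rho T/D}$ |
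| Distances in the plane | $\Theta(D)$ | $\Theta\big(\sqrt{\rho T/D}\big)$ |
| All equal to $D$ | $\Theta(D\log N)$ | $\Theta\big(\sqrt{\rho T/(D\log N)}\big)$ |

## IX. CONCLUSION

We have measured a prediction window by the fraction of the clairvoyant's latency reduction that it secures at equal migration budgets. For metric costs and exact predictions, this fraction is asymptotic to $\sqrt{\rho T/K}$ as the budget per window tends to zero. In that regime, doubling the guarantee takes four times the window or four times the budget. The network enters only through $K$, which for planar networks is comparable to the diameter regardless of the number of nodes. Prediction errors and time-varying migration costs are outside the present analysis.

## REFERENCES

[1] H. Ma, Z. Zhou and X. Chen, "Leveraging the power of prediction: Predictive service placement for latency-sensitive mobile edge computing," arXiv:2006.09710, 2020.

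[2] T. Ouyang, Z. Zhou and X. Chen, "Follow me at the edge: Mobility-aware dynamic service placement for mobile edge computing," *IEEE J. Sel. Areas Commun.*, 2018.

[3] S. Wang, R. Urgaonkar, T. He, K. Chan, M. Zafer and K. K. Leung, "Dynamic service placement for mobile micro-clouds with predicted future costs," *IEEE Trans. Parallel Distrib. Syst.*, 2017.

[4] M. Lin, Z. Liu, A. Wierman and L. Andrew, "Online algorithms for geographical load balancing," *IGCC*, 2012.

[5] Y. Lin, G. Goel and A. Wierman, "Online optimization with predictions and non-convex losses," *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

[6] S. Bubeck, M. B. Cohen, J. R. Lee and Y. T. Lee, "Metrical task systems on trees via mirror descent and unfair gluing," *SODA*, 2019.

[7] S. Bubeck, C. Coester and Y. Rabani, "The randomized $k$-server conjecture is false!" *STOC*, 2023.

[8] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

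[9] L. Zhang, W. Jiang, S. Lu and T. Yang, "Revisiting smoothed online learning," *NeurIPS*, 2021.

[10] A. Daniely and Y. Mansour, "Competitive ratio vs regret minimization: Achieving the best of both worlds," *ALT*, 2019.

[11] J. Abernethy, P. Bartlett, N. Buchbinder and I. Stanton, "A regularization approach to metrical task systems," *ALT*, 2010.

[12] F. Ebrahimnejad and J. R. Lee, "Multiscale entropic regularization for MTS on general metric spaces," *ITCS*, 2022.

[13] T. P. Hill and R. P. Kertz, "A survey of prophet inequalities in optimal stopping theory," *Contemp. Math.*, 1992.

[14] T. Kesselheim, M. Molinaro, K. Patton and S. Singla, "Online algorithms via minimax and posterior matching," arXiv:2608.01616, 2026.

[15] J.-F. Mertens and S. Zamir, "The maximal variation of a bounded martingale," *Israel J. Math.*, 1977.

[16] E. Jouini and H. Kallal, "Martingales and arbitrage in securities markets with transaction costs," *J. Econ. Theory*, 1995.

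[17] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, 1975.

[18] N. Srebro, K. Sridharan and A. Tewari, "On the universality of online mirror descent," *NIPS*, 2011.
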